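# A Short Analysis of Locality-Sensitive Hashing Based on p-Stable Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Datar, Immorlica, Indyk and Mirrokni that hashing by quantized $p$-stable projections achieves the exponent $\rho\le(1+\gamma)\max(1/c^p,1/c)$ under the $l_p$ norm, for all $p\in(0,2]$, $c>1$ and $\gamma>0$.

The proof applies to the original hash family and treats all values of $p$ at once. It uses no densities and no tail asymptotics. It rests on one observation: if every bucket width in a geometric progression were bad, a fractional moment of the stable distribution would be infinite. A one-line integral shows that this moment is finite.

## 1. INTRODUCTION

In the near neighbor problem one preprocesses $n$ points of $\mathbb R^d$ so that a point close to a given query can be found quickly. When $d$ is large, a standard approach is to accept an approximation factor $c>1$ and use *locality-sensitive hashing (LSH)*, introduced in [9]. The cost of this method is governed by an exponent $\rho$ of the hash family: a query takes time roughly $n^\rho$, and the data structure has size roughly $n^{1+\rho}$.

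In [6], Datar, Immorlica, Indyk and Mirrokni proposed projecting the points onto a random $p$-stable vector and cutting the line into buckets of width $r$. Their main theorem ([6], Theorem 3) says that a suitable $r$ makes $\rho$ at most $(1+\gamma)\max(1/c^p,1/c)$. Their proof splits the probability of separating two points into a tail probability and a truncated mean, and estimates these from above and from below. It relies on the Pareto asymptotics of both the stable distribution function and the stable density, and it treats $p<1$, $p=1$, $1<p<2$ and $p=2$ separately.

Later work has mostly changed the scheme. Smaller exponents are known for $p=2$ [1] and, when $c$ is large, for $1<p<2$ [10]; see also the filtering approach of [5]. These results need considerably more machinery.

The shortest alternative route to the exponent of [6] that we know of combines two constructions. For $p\le1$, random binning [12], in the form given by Pólya's criterion [4], yields collision probability $\exp(-\|u-v\|_p^p)$. For $p>1$, Gorodissky and Wagner [7] obtain $\exp(-\|u-v\|_p)$ from a Poisson process of hyperplanes, using the finiteness of the first stable moment. Each construction covers only its own range of $p$, and the second is implemented only on bounded regions, with evaluation time quadratic in $d$. Neither analyzes the family of [6].

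In this paper we prove the theorem for the original family without estimating $\rho$ at any particular width. We consider the widths $c,c^2,c^3,\dots$ together. A near pair at one of these widths behaves exactly like a far pair at the next, so the exponents telescope. The resulting proof has the following features:

- It has no cases. In particular, nothing special happens at $p=1$ or $p=2$.
- It needs only a crude upper bound on the separation probability. Neither the constant nor the exponent in that bound is sharp, and no matching lower bound is required.
- The only fact about stable distributions that it assumes is the existence of a distribution with characteristic function $e^{-|s|^p}$, which is needed to define the scheme.

Both tools we use are old. The integral formula for fractional moments is classical; see, e.g., [3]. Extracting one good scale from a growth bound over many scales is also a familiar device, used for instance in [8]. To our knowledge, they have not previously been combined to analyze this scheme.

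### 1.1 Notations and problem definitions

We write $l_p^d$ for $\mathbb R^d$ with $\|v\|_p=(\sum_i|v_i|^p)^{1/p}$, and call this a norm even when $p<1$. In the $(R,c)$-near neighbor problem, or $(R,c)$-NN, we must return a data point within distance $cR$ of the query whenever some data point lies within distance $R$. After scaling, $R=1$. Throughout, $p\in(0,2]$ and $c>1$ are fixed, and

$$\rho^*=\max\left(\frac1{c^p},\frac1c\right)=c^{-\min(p,1)}<1 .$$

## 2. LOCALITY-SENSITIVE HASHING

We recall the framework of [9].

**DEFINITION 1.** *A distribution $\mathcal H$ over functions on $l_p^d$ is $(r_1,r_2,p_1,p_2)$-sensitive if, for all points $u,v$ and for $h$ drawn from $\mathcal H$,*

- *$\|u-v\|_p\le r_1$ implies $\Pr[h(u)=h(v)]\ge p_1$;*
- *$\|u-v\|_p>r_2$ implies $\Pr[h(u)=h(v)]\le p_2$.*

*Its exponent is $\rho=\frac{\ln 1/p_1}{\ln 1/p_2}$.*

The next result explains the role of $\rho$. We use it only to state the algorithmic consequence of the main theorem.

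**THEOREM 1** ([9]; see also [2], Theorem 2.6). *Fix $0<p_2<p_1<1$. A $(1,c,p_1,p_2)$-sensitive family whose functions take $O(d)$ space and $O(d)$ evaluation time yields a data structure for $(1,c)$-NN with constant success probability, space $O(dn+n^{1+\rho})$ and query time $O(dn^\rho\log n)$. The implied constants depend on $p_1$ and $p_2$.*

## 3. THE LSH SCHEME

This section describes the scheme of [6].

### 3.1 p-stable distributions

For each $p\in(0,2]$ there is a real random variable $X$ with

$$\mathbb E\,e^{isX}=\mathbb E\cos(sX)=e^{-|s|^p}\qquad(s\in\mathbb R); \tag{1}$$

see [13]. Let $a\in\mathbb R^d$ have independent coordinates distributed as $X$. Then $a\cdot v$ has characteristic function $\prod_i e^{-|sv_i|^p}=e^{-|s|^p\|v\|_p^p}$, so it is distributed as $\|v\|_pX$. A different normalization of $X$ would merely rescale the width $r$ below.

### 3.2 Hash family

For a width $r>0$, the family $\mathcal H_r$ consists of the functions

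$$h(v)=\left\lfloor\frac{a\cdot v+b}{r}\right\rfloor ,$$

where $a$ is as above and $b$ is independent of $a$ and uniform in $[0,r]$. A randomly shifted grid of width $r$ separates two reals $x,y$ with probability $\min(1,|x-y|/r)$. Averaging over $a$ gives

$$\Pr[h(u)=h(v)]=P\!\left(\frac{\|u-v\|_p}{r}\right),\qquad\text{where}\quad P(t)=1-\mathbb E\min(1,t|X|). \tag{2}$$

The function $P$ is nonnegative and nonincreasing, and it does not depend on $d$. Also $P(t)<1$ for $t>0$, because by (1) the variable $X$ is not almost surely zero.

## 4. ANALYSIS OF THE RATIO ρ

**THEOREM 2.** *Let $p\in(0,2]$, $c>1$ and $\gamma>0$. There are a width $r$ and numbers $0<p_2<p_1<1$ such that, for every $d$, the family $\mathcal H_r$ is $(1,c,p_1,p_2)$-sensitive for $l_p^d$ and*

$$\rho=\frac{\ln 1/p_1}{\ln 1/p_2}\le(1+\gamma)\cdot\max\left(\frac1{c^p},\frac1c\right).$$

*Moreover, $r$ can be taken arbitrarily large.*

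We use two lemmas. The first says that close points are rarely separated, and the second turns this into a good width.

**LEMMA 1.** *If $0<\alpha<\min(p,1)$, then $M=\mathbb E|X|^\alpha$ is finite, and $1-P(t)\le Mt^\alpha$ for all $t>0$.*

**Proof:** The bound follows from (2), since $\min(1,x)\le x^\alpha$ for $x\ge0$. For finiteness, a change of variable gives $\int_0^\infty(1-\cos sx)\,s^{-1-\alpha}\,ds=I|x|^\alpha$, where $I\in(0,\infty)$ is the value of the integral at $x=1$. Put $x=X$ and take expectations. The integrand is nonnegative, so by (1),

$$IM=\int_0^\infty\frac{1-e^{-s^p}}{s^{1+\alpha}}\,ds\le\int_0^\infty\frac{\min(s^p,1)}{s^{1+\alpha}}\,ds=\frac1{p-\alpha}+\frac1\alpha .\qquad\square$$

**LEMMA 2.** *If $\rho^*<\theta<1$ and $t>0$, then $P(t/c^k)>P(t/c^{k-1})^\theta$ for some integer $k\ge1$.*

**Proof:** Suppose not. Then $P(t/c^k)\le P(t)^{\theta^k}$ for all $k$, by induction. Since $\theta>\rho^*$, we can choose $0<\alpha<\min(p,1)$ with $c^{-\alpha}<\theta$. For $m\ge1$ and $x\ge0$, convexity gives Bernoulli's inequality $x^m\ge1-m(1-x)$. Using it with $m=\theta^{-k}$, and then Lemma 1, we get

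$$P(t)\ \ge\ P(t/c^k)^{\theta^{-k}}\ \ge\ 1-\frac{1-P(t/c^k)}{\theta^k}\ \ge\ 1-Mt^\alpha\left(\frac{c^{-\alpha}}{\theta}\right)^k. \tag{3}$$

The right side tends to $1$ as $k\to\infty$, contradicting $P(t)<1$. $\square$

**Proof of Theorem 2:** Choose $\theta\in(\rho^*,1)$ with $\theta\le(1+\gamma)\rho^*$, and any $t>0$. Take $k$ from Lemma 2 and set

$$r=c^k/t,\qquad p_1=P(1/r),\qquad p_2=p_1^{1/\theta}.$$

The lemma says that $P(c/r)<p_2$, and in particular $0<p_2<p_1<1$. By (2) and the monotonicity of $P$, the family $\mathcal H_r$ is $(1,c,p_1,p_2)$-sensitive, with $\rho=\theta$. Since $r>1/t$, the width can be made as large as we wish. $\square$

A function from $\mathcal H_r$ takes $O(d)$ space and time. Theorem 1 therefore gives a data structure for $(R,c)$-NN in $l_p^d$ with space $O(dn+n^{1+\rho})$ and query time $O(dn^\rho\log n)$. Here $\rho\le(1+\gamma)\rho^*$, and the constants depend only on $p$, $c$ and $\gamma$.

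The proof also locates a good width. Take $t=1$. From $1-\cos x\le2\min(1,|x|)$ and (1) we get $1-P(1)\ge(1-1/e)/2>1/4$. Inequality (3) for a given $k$ uses only the failure of the first $k$ widths. Hence one of $c,c^2,\dots,c^K$ works, where $K=\lceil\ln(4M)/\ln(\theta c^\alpha)\rceil$.

## 5. CONCLUSIONS

We have derived the main theorem of [6], for the same hash family and the whole range of parameters, from one finite moment and an iteration over widths. Three points should be kept in mind when comparing the two proofs:

- The theorem asks for one good width. The asymptotics in [6] show in addition that every sufficiently large width is good. Our argument gives arbitrarily large good widths, and an explicit finite list that contains a good width.
- Our width depends on $\gamma$, as it does in Lemma 2 of [6]. The wording of Theorem 3 there could also be read as asking for one family that serves every $\gamma$. Appendix A shows that no $\mathcal H_r$ can do this when $p\le1$, and that the existence of some such family still follows from Section 4.
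- We do not treat the separate results of [6] on growth-restricted data, or its numerical finding that $\rho<1/c$ for $p=2$.

## APPENDIX

## A. THE LIMITING CASE γ = 0

Nothing in this appendix is needed for Theorem 2. We first show that the factor $1+\gamma$ cannot be removed from that theorem when $p\le1$. The convexity argument is in the spirit of the lower bound of [11].

**THEOREM 3.** *If $\mathcal H_r$ is $(1,c,p_1,p_2)$-sensitive with $0<p_2<p_1<1$, then $\rho>1/c^p$.*

**Proof:** Let $Y$ be independent of $X$ and have the Fejér density $(1-\cos y)/(\pi y^2)$, whose characteristic function is $1-\min(1,|x|)$. By (2) and (1),

$$P(t)=\mathbb E\cos(tXY)=\mathbb E\,e^{-t^p|Y|^p}.$$

Since $c^p>1$ and $|Y|$ is not constant, Jensen's inequality gives $P(ct)>P(t)^{c^p}$ for $t>0$. As $P$ is continuous, sensitivity forces $p_2\ge P(c/r)>P(1/r)^{c^p}\ge p_1^{c^p}$. $\square$

For $p=1$, Theorems 2 and 3 show that the infimum of $\rho$ over all widths is $1/c$ and is not attained, as suggested in Section 4.1 of [6].

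If arbitrary families are allowed, the value $\rho^*$ itself is attained. This follows from the constructions of [4, 7, 12] described in the introduction. It also follows from Section 4 by routine compactness, though without a bound on evaluation time.

**THEOREM 4.** *For all $p\in(0,2]$, $c>1$ and $d$, there is a $(1,c,1/2,2^{-1/\rho^*})$-sensitive family for $l_p^d$. Its exponent is $\rho^*$.*

**Proof:** Apply the proof of Theorem 2 with $\theta_j\to\rho^*$ and widths $r_j\to\infty$. By Lemma 1, $x_j=P(1/r_j)\to1$. Let $m_j$ be the least integer with $y_j=x_j^{m_j}\le1/2$, so that $y_j\to1/2$. Concatenating $m_j$ independent functions from $\mathcal H_{r_j}$ gives a $(1,c,y_j,y_j^{1/\theta_j})$-sensitive family.

Let $E$ be the set of equivalence relations on $\mathbb R^d$, a closed subset of the compact space $\{0,1\}^{\mathbb R^d\times\mathbb R^d}$. Let $\mathcal A$ be the algebra of subsets of $E$ determined by finitely many coordinates. Through the relation $h(u)=h(v)$, the $j$th family assigns a probability $\mu_j(A)$ to each $A\in\mathcal A$. The sequence $(\mu_j)$ has a cluster point $\mu$ in the compact space $[0,1]^{\mathcal A}$, and $\mu$ is finitely additive with $\mu(E)=1$.

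Members of $\mathcal A$ are compact and open, so none is a disjoint union of infinitely many nonempty members. Thus $\mu$ is countably additive, and by Carathéodory's theorem it extends to a probability measure on the $\sigma$-algebra generated by $\mathcal A$.

Draw a relation from $\mu$ and hash each point to its equivalence class. Pairs at distance at most $1$ collide with probability at least $\lim y_j=1/2$. Pairs at distance more than $c$ collide with probability at most $\lim y_j^{1/\theta_j}=2^{-1/\rho^*}$. $\square$
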